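\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\So}{\mathrm{S}^1_1}
\newcommand{\Sz}{\mathrm{S}^0_0}
\newcommand{\Ne}{\mathrm{N}_0}
\newcommand{\RT}{\mathrm{RT}_0}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\realiz}[1]{\mathrm{R}(#1)}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\interior}{int}

\title{De Rham compatible Neural Network FEM by exact penalization}
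\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longo, Opschoor, Disch, Schwab and Zech proved that neural networks (NNs)
exactly emulate the lowest order finite element spaces of the de Rham complex
on every regular simplicial mesh, and that ReLU activations suffice for
continuous piecewise linear (CPwL) functions. We give a short proof of this
theorem. Its main step is a formula for the hat function of a vertex $p$ in
barycentric coordinates: for large $K$,
\[
  \theta_p=\max_{T\ni p}\,
  \rho\Big(\lambda_{T,p}-K\sum_a\rho(-\lambda_{T,a})\Big),
  \qquad \rho(t)=\max\{0,t\}.
\]
The formula is proved by checking an inequality at finitely many points. The
argument is the same for convex and nonconvex patches, for interior and
boundary vertices, and in all dimensions. It also gives slightly better bounds
on the depth and size of the NNs.
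\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

If a class of NNs contains a finite element (FE) space, then it inherits the
approximation properties of that space. For applications such as
electromagnetism one wants to contain all spaces of the discrete de Rham
complex, on unstructured meshes of nonconvex domains, with a number of weights
proportional to the number of elements.

Such emulations were constructed by Longo, Opschoor, Disch, Schwab and Zech
\cite{LODSZ}. When the binary step unit (BiSU) is admitted as an activation,
each element can be switched on and off separately. The difficult part of their
theorem is the emulation of CPwL functions with the rectified linear unit (ReLU)
alone. This is the part that we simplify.

\subsection{Previous work}
\label{sec:previous}

He, Li, Xu and Zheng \cite{HLXZ} showed that a hat function with convex support
is the positive part of the minimum of its affine pieces. In
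\cite[Section 4.2 and Appendix A.3]{LODSZ}, a general hat function is written as
a maximum of such functions, one for each element of its patch. To this end each
element is enlarged to a simplex containing the vertex in its interior. This
simplex is subdivided, and a study of the star points of the patch shows that it
stays inside the patch. For boundary vertices, the mesh is extended to $\R^d$.
The argument takes eight auxiliary statements in addition to the result of
\cite{HLXZ}.

The later ReLU constructions known to us have other hypotheses or other bounds.
Calegari \cite{Calegari} gave a short construction, of linear size and of depth
depending only on $d$, for compactly supported CPwL functions on $\R^d$. The hat
function of a boundary vertex is not continuous when extended by zero, so to
cover it one would have to extend the mesh and count the new simplices.
Functions vanishing on the boundary are also treated in \cite[Section 5.3]{PZ}.
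Zanotti \cite{Zanotti} obtained linear size with two hidden layers on $\R^2$.
Two hidden layers suffice in every dimension if the size is unrestricted
\cite{BHRSY}. On convex domains, Hu and Xu \cite[Proposition 4.4]{HX} bound the
size at fixed depth, with constants that grow with the number of elements at a
vertex. With ReLU and BiSU activations together, Hu, Jin and Xu \cite{HJX}
emulate FE spaces with two hidden layers.

The ingredients of our proof are classical. Writing a function as a maximum of
steep minorants is the idea of McShane's extension formula \cite{McShane}.
Subtracting a large multiple of the constraint violation is the exact penalty
method \cite{Zangwill}. Lemma~\ref{lem:penalty} is folklore: it is related to
Hoffman's error bound \cite{Hoffman}, and statements of this kind are used in
the theory of vector lattices \cite{Baker}. Taking one minorant per element of
the patch is an idea of \cite{LODSZ}. Jin \cite{Jin} localizes to elements by
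large weights in two ReLU layers, and obtains equality away from a neighborhood
of the mesh skeleton. Our penalty function appears, up to an additive constant,
in \cite{HHY}, where it is passed to a discontinuous activation to test
membership in an element.

\subsection{Contributions}
\label{sec:contributions}

We prove the main results of \cite{LODSZ}, which are Propositions 5.1 and 5.7
and Theorem 5.5 there, with no additional assumption on the mesh, the domain or
the dimension. They are contained in Theorem~\ref{thm:main} and
Corollary~\ref{cor:rates}. The geometric argument described above, including
the convex case, is replaced by Lemma~\ref{lem:penalty} and
Theorem~\ref{thm:hat}, each of which is proved in a few lines. The rest of the
proof consists of counting weights. The only outside results we use are the
standard FE bases and, for the corollary, the standard FE error estimates.

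If at most $\mathfrak{s}$ elements meet in a vertex, our ReLU NNs have depth at
most $3+\lceil\log_2\mathfrak{s}\rceil$, compared with
$8+\log_2\mathfrak{s}+\log_2(d+1)$ in \cite[Proposition 5.7]{LODSZ}. The
logarithmic term in the size bound of that proposition is not needed.

\subsection{Layout}

Section~\ref{sec:nn} defines NNs and records two elementary operations.
Shape functions are emulated with ReLU and BiSU activations in
Section~\ref{sec:bisu}. Section~\ref{sec:relu} contains the main step, the ReLU
emulation of hat functions. The FE spaces are assembled in
Section~\ref{sec:spaces}. Section~\ref{sec:ext} states a further consequence of
the method. It is proved in the appendix and is not used for the main theorem.

\subsection{Notation and Finite Element spaces}
\label{sec:notation}

\subsubsection{Meshes}

Throughout, $\Omega\subset\R^d$, $d\ge2$, is a bounded polytopal domain and
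$\calT$ is a regular simplicial mesh. That is, $\calT$ is a finite set of closed
$d$-simplices with union $\Ob$, any two of which are disjoint or intersect in a
common subsimplex. We write $\calV$, $\calE$ and $\calF$ for the sets of
subsimplices of dimension $0$, $1$ and $d-1$. For a subsimplex $i$, let $s(i)$
be the number of elements containing it.

For a vertex $a$ of $T\in\calT$, the barycentric coordinate
$\lambda_{T,a}:\R^d\to\R$ is the affine function that equals $1$ at $a$ and $0$
at the other vertices of $T$. A point lies in $T$ if and only if its $d+1$
coordinates are nonnegative, and in $\interior T$ if and only if they are
positive. Sums over $a$ run over the vertices of $T$.

\subsubsection{Lowest order spaces}

The four spaces $\blacklozenge(\calT,\Omega)$ of the discrete de Rham complex
are as follows; see \cite{EG}.
\begin{center}
\begin{tabular}{llll}
$\blacklozenge$ & name & subspace of & index set $\calI$\\ \hline
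$\So$ & CPwL functions & $H^1(\Omega)$ & $\calV$\\
$\Ne$ & N\'ed\'elec space ($d=2,3$) & $H(\curl,\Omega)$ & $\calE$\\
$\RT$ & Raviart--Thomas space & $H(\divv,\Omega)$ & $\calF$\\
$\Sz$ & piecewise constants & $L^2(\Omega)$ & $\calT$
\end{tabular}
\end{center}
Each has a standard basis of shape functions $\theta_i$, $i\in\calI$, with
values in $\R$ or $\R^d$. We only use that $\theta_i$ is affine in the interior
of every element, and is zero there unless the element contains $i$. We put
$\mathfrak{s}:=\max_{i\in\calI}s(i)$.

The shape functions of $\So$ are the hat functions $\theta_p:\Ob\to[0,1]$,
$p\in\calV$. The function $\theta_p$ equals $\lambda_{T,p}$ on each element
$T\ni p$ and vanishes on all other elements.

\section{Neural networks}
\label{sec:nn}

\subsection{Feedforward NNs}

We use the network model of \cite{LODSZ}. A NN $\Phi$ of \emph{depth}
$L(\Phi)=L$ maps $x_0\in\R^d$ to $\realiz{\Phi}(x_0):=x_L$, where
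\[
  x_\ell=\varrho_\ell(A_\ell x_{\ell-1}+b_\ell)\quad(1\le\ell<L),
  \qquad x_L=A_Lx_{L-1}+b_L .
\]
The components of $x_\ell$, $1\le\ell<L$, are the \emph{neurons} of the
$\ell$-th hidden layer. In each component, $\varrho_\ell$ applies either the
ReLU $\rho(t)=\max\{0,t\}$ or the BiSU $\sigma=\mathbf{1}_{(0,\infty)}$.
A \emph{ReLU NN} uses only $\rho$. By \emph{weights} we mean the nonzero entries
of all $A_\ell$ and $b_\ell$. Their number is the \emph{size} $M(\Phi)$.

\subsection{Operations on NNs}

Maxima are computed by the usual binary tree, as in \cite{HLXZ}.

\begin{lemma}[Maximum]
\label{lem:max}
The maximum of $n=2^m$ ReLU neurons of one layer can be computed by $m$ further
ReLU layers and an output layer, with at most $6n$ weights in total.
\end{lemma}

\begin{proof}
For $y,z\ge0$ we have $\max\{y,z\}=\rho(y-z)+\rho(z)$. In each new layer, group
the current values in pairs and apply this identity. Each value is a sum of at
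most two neurons, so each of the $n-1$ pairs costs at most $6$ weights. The
output costs at most $2$.
\end{proof}

\begin{lemma}[Parallelization]
\label{lem:parallel}
Let $\Phi_i$, $i\in\calI$, be NNs with input dimension $d$, and let
$L\ge\max_iL(\Phi_i)$. Adding only ReLU neurons, one obtains a NN of depth $L$
that realizes $(\realiz{\Phi_i})_{i\in\calI}$ and has size at most
\[
  2\sum_{i\in\calI}M(\Phi_i)+2d\big(L-\min_iL(\Phi_i)\big).
\]
\end{lemma}

\begin{proof}
Keep the $2d$ neurons $\rho(\pm x_j)$, $j=1,\dots,d$, in each of the first
$L-\min_iL(\Phi_i)$ layers. As $\rho\circ\rho=\rho$, this costs $2d$ weights per
layer. Place $\Phi_i$ in the last $L(\Phi_i)$ layers. If $L(\Phi_i)<L$, it reads
its input as $x_j=\rho(x_j)-\rho(-x_j)$, which at most doubles its size.
\end{proof}

\section{NN emulation of shape functions with ReLU and BiSU}
\label{sec:bisu}

With step activations, an affine function can be switched off outside an element
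by subtracting a large constant. The following is a variant of
\cite[Lemma 3]{HJX}, included for completeness.

\begin{proposition}
\label{prop:bisu}
For every shape function $\theta_i$ of $\So$, $\Ne$, $\RT$ or $\Sz$, there is a
NN $\Phi_i$ with $\realiz{\Phi_i}=\theta_i$ in the interior of every element,
and
\[
  L(\Phi_i)=3,\qquad M(\Phi_i)\le12d^2s(i).
\]
\end{proposition}

\begin{proof}
The function $n_T:=d+1-\sum_a\sigma(\lambda_{T,a})$ is $0$ in $\interior T$ and
at least $1$ elsewhere. Hence, for affine $u:\R^d\to\R$ and $K\ge\max_{\Ob}|u|$,
\[
  u\,\mathbf{1}_{\interior T}
  =\rho\big(\rho(u)-Kn_T\big)-\rho\big(\rho(-u)-Kn_T\big)
  \qquad\text{on }\Ob.
\]
Apply this to each of the at most $d$ components of $\theta_i|_{\interior T}$,
and sum over the elements $T$ containing $i$. Per element, the first layer has
at most $3d+1$ neurons $\sigma(\lambda_{T,a})$, $\rho(\pm u)$, with at most
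$d+1$ weights each. The second layer has at most $2d$ neurons, each with at most
$d+3$ weights and one output weight. Finally,
$(3d+1)(d+1)+2d(d+4)\le12d^2$ for $d\ge2$.
\end{proof}

\section{ReLU NN emulation of hat functions}
\label{sec:relu}

In place of $n_T$ we now use the continuous penalty
\begin{equation}
\label{eq:penalty}
  e_T:=\sum_a\rho(-\lambda_{T,a}),
\end{equation}
which is zero on $T$ and positive on $\R^d\setminus T$.

\begin{lemma}
\label{lem:penalty}
Let $X$ be a finite union of compact convex polytopes, on each of which the
functions $u:X\to\R$ and $e:X\to[0,\infty)$ are affine. If $u$ vanishes wherever
$e$ does, then $|u|\le Ke$ on $X$ for all sufficiently large $K$.
\end{lemma}

\begin{proof}
The polytopes have finitely many vertices $z$. Take $K\ge|u(z)|/e(z)$ for all
those with $e(z)>0$. At the others, $u(z)=e(z)=0$. On each polytope, the affine
functions $Ke\pm u$ are then nonnegative at the vertices, and hence everywhere.
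\end{proof}

\begin{theorem}
\label{thm:hat}
For every $p\in\calV$ and all sufficiently large $K$,
\begin{equation}
\label{eq:hat}
  \theta_p=\max_{T\in\calT,\;T\ni p}\rho\big(\lambda_{T,p}-Ke_T\big)
  \qquad\text{on }\Ob.
\end{equation}
\end{theorem}

\begin{proof}
Let $T\ni p$. Cutting all elements of $\calT$ along the $d+1$ hyperplanes
$\{\lambda_{T,a}=0\}$ divides $\Ob$ into finitely many compact convex polytopes,
on each of which $e_T$ and $u:=\lambda_{T,p}-\theta_p$ are affine. Since $u=0$
on $T=\{e_T=0\}$, Lemma~\ref{lem:penalty} gives
$\lambda_{T,p}-Ke_T\le\theta_p$ on $\Ob$ for large $K$, with equality on $T$.

Take $K$ large enough for all $T\ni p$. As $\theta_p\ge0$, every term of the
maximum then lies between $0$ and $\theta_p$. At a point of an element $T\ni p$,
the term of $T$ equals $\theta_p$. At every other point of $\Ob$ we have
$\theta_p=0$, and so all terms vanish.
\end{proof}

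Formula \eqref{eq:hat} can be read directly as a network.

\begin{proposition}
\label{prop:relu}
For every $p\in\calV$ there is a ReLU NN $\Phi_p$ with
$\realiz{\Phi_p}=\theta_p$ on $\Ob$, and
\[
  L(\Phi_p)=3+\lceil\log_2s(p)\rceil,\qquad M(\Phi_p)\le12d^2s(p).
\]
\end{proposition}

\begin{proof}
List the elements $T\ni p$, with repetitions, so that the list has length
$n=2^{\lceil\log_2s(p)\rceil}\le2s(p)$. For each entry $T$, put the $d+2$ neurons
$\rho(\lambda_{T,p})$ and $\rho(-\lambda_{T,a})$ in the first layer. The function
$\lambda_{T,p}-Ke_T$ is a linear combination of these, so the term of $T$ in
\eqref{eq:hat} is one neuron of the second layer. This takes at most
$(d+2)(d+1)+(d+2)=(d+2)^2$ weights. Now apply Lemma~\ref{lem:max}. The total
size is at most $n((d+2)^2+6)\le12d^2s(p)$.
\end{proof}

\begin{remark}
\label{rem:compare}
The max-min formula of \cite[Theorem 4.2]{LODSZ} also follows. There, the
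element $T$ is enlarged by moving $p$ to $q=p+\delta\sum_{a\ne p}(p-a)$. Since
$\lambda_{T,p}(q)=1+d\delta$ and $\lambda_{T,a}(q)=-\delta$ for $a\neq p$, the
affine pieces of the auxiliary hat function are $\lambda_{T,p}$ and
$\lambda_{T,p}+(d+\delta^{-1})\lambda_{T,a}$, $a\ne p$. The positive part of
their minimum is
\[
  \rho\Big(\lambda_{T,p}-(d+\delta^{-1})\max_{a\ne p}\rho(-\lambda_{T,a})\Big).
\]
This function equals $\theta_p$ on $T$ and vanishes where $\lambda_{T,p}<0$.
Where $\lambda_{T,p}\ge0$, we have $e_T\le d\max_{a\ne p}\rho(-\lambda_{T,a})$.
So for $d+\delta^{-1}\ge dK$ it is at most the term of $T$ in \eqref{eq:hat},
and may replace that term. Like $\delta$, the constant $K$ depends on the
geometry of the mesh. It does not enter the bounds on depth and size.
\end{remark}

\section{NN emulation of the FE spaces. Approximation rates}
\label{sec:spaces}

We now obtain the main theorem. Case (a) corresponds to
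\cite[Proposition 5.1]{LODSZ} and case (b) to \cite[Proposition 5.7]{LODSZ}.

\begin{theorem}
\label{thm:main}
Let $\calT$ be a regular simplicial mesh of a bounded polytopal domain
$\Omega\subset\R^d$, $d\ge2$. Consider either of the following cases.
\begin{enumerate}
\item[(a)] $\blacklozenge\in\{\So,\Ne,\RT,\Sz\}$, with $d\le3$ for $\Ne$. The NNs
use ReLU and BiSU activations, $L:=3$, and equality of functions holds almost
everywhere in $\Omega$.
\item[(b)] $\blacklozenge=\So$. The NNs use only ReLU activations,
$L:=3+\lceil\log_2\mathfrak{s}\rceil$, and equality of functions holds
everywhere in $\Ob$.
\end{enumerate}
Then there are a NN $\Phi$ with $\realiz{\Phi}=(\theta_i)_{i\in\calI}$ and, for
each $v\in\blacklozenge(\calT,\Omega)$, a NN $\Phi^v$ with $\realiz{\Phi^v}=v$.
They have depth $L$ and size at most
\begin{equation}
\label{eq:size}
  25d^2\sum_{i\in\calI}s(i)\le25d^2\,\mathfrak{s}\,\dim\blacklozenge(\calT,\Omega).
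\end{equation}
All these NNs have the same hidden layers, whose dimensions and activations
depend on $\calT$ only through $(s(i))_{i\in\calI}$. With the operation
$\Phi^v\mathbin{\widehat{+}}c\,\Phi^w:=\Phi^{v+cw}$, $c\in\R$, the NNs $\Phi^v$
form a vector space, which $\mathrm{R}$ maps isomorphically onto
$\blacklozenge(\calT,\Omega)$.
\end{theorem}

\begin{proof}
Let $\Phi$ be the NN given by Lemma~\ref{lem:parallel} for the NNs $\Phi_i$ of
Proposition~\ref{prop:bisu} in case (a), and of Proposition~\ref{prop:relu} in
case (b). Its size is at most $24d^2\sum_is(i)+2d(L-3)$. This gives
\eqref{eq:size}, because $2d\le d^2$ and $L-3\le\mathfrak{s}\le\sum_is(i)$. By
construction, the layer dimensions and activations of $\Phi_i$ depend on the mesh
only through $s(i)$, and they determine those of $\Phi$.

For $v=\sum_iv_i\theta_i$, define $\Phi^v$ by composing the affine output layer
of $\Phi$ with the linear map $(y_i)_{i\in\calI}\mapsto\sum_iv_iy_i$. Each old
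row of that layer contributes to only one new row, so the size does not
increase. The hidden layers are unchanged. Finally, $v\mapsto\Phi^v$ and
$\mathrm{R}$ are mutually inverse, and they are linear by the definition of
$\widehat{+}$.
\end{proof}

\begin{remark}
\label{rem:count}
We have $\sum_is(i)=c\,|\calT|$, where $c=d+1$, $\binom{d+1}{2}$, $d+1$, $1$ for
$\calI=\calV,\calE,\calF,\calT$, respectively. For fixed $d$, the size is thus
linear in $|\calT|$ on all meshes. In \cite[Proposition 5.1]{LODSZ} the depth
for $\So$, $\Ne$ and $\RT$ is exactly $5$. To obtain this value, take $L=5$ in
Lemma~\ref{lem:parallel}.
\end{remark}

Approximation rates follow as in \cite{LODSZ}. Let $d\in\{2,3\}$, let $\Omega$
in addition be Lipschitz and contractible, and let $(\calT_h)_h$ be a
shape-regular, quasi-uniform family of regular meshes with mesh size $h$. Let
$(\blacklozenge,V,V^\bullet)$ be one of
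\[
  (\So,H^1,H^2),\quad(\Ne,H(\curl),H^1(\curl)),\quad
  (\RT,H(\divv),H^1(\divv)),\quad(\Sz,L^2,H^1),
\]
with $d=3$ in the second case. All spaces are taken over $\Omega$, and
$H^1(\curl)$ and $H^1(\divv)$ consist of the $H^1$ vector fields whose curl,
respectively divergence, is in $H^1$. The standard FE error estimates state that
for each $v\in V^\bullet$ there is $v_h\in\blacklozenge(\calT_h,\Omega)$ with
\begin{equation}
\label{eq:fe}
  \|v-v_h\|_V\le C_0h\|v\|_{V^\bullet},
\end{equation}
where $C_0$ depends only on $d$ and the shape regularity. In the four cases,
these are \cite[Theorem 11.13]{EG}, \cite[(5.7), (5.8)]{AV},
\cite[Theorem 16.4]{EG} and the Poincar\'e inequality on each element.

\begin{corollary}
\label{cor:rates}
In this setting, for all $h$ and $v\in V^\bullet$ there is a NN $\Phi_h$ in the
vector space of Theorem~\ref{thm:main}(a) for $\calT_h$ such that
\[
  \|v-\realiz{\Phi_h}\|_V\le C_0h\|v\|_{V^\bullet},\qquad
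  L(\Phi_h)=3,\qquad M(\Phi_h)\le Ch^{-d},
\]
with $C$ independent of $h$ and $v$. For $V=H^1$, the same error and size bounds
hold for a ReLU NN from Theorem~\ref{thm:main}(b), of depth at most $C$.
\end{corollary}

\begin{proof}
Take $\Phi_h:=\Phi^{v_h}$ with $v_h$ from \eqref{eq:fe}. The volume of each
element is at least a fixed multiple of $h^d$. Hence $|\calT_h|=O(h^{-d})$, and
Remark~\ref{rem:count} gives the size bound. Also $\mathfrak{s}=O(1)$, because
the elements containing a given vertex lie in a ball of radius $h$.
\end{proof}

\section{Extensions and conclusions}
\label{sec:ext}

\subsection{Depth independent of the mesh}

The depth in Theorem~\ref{thm:main}(b) grows with $\mathfrak{s}$ only because of
the maximum in \eqref{eq:hat}. If Lemma~\ref{lem:penalty} is applied to
subsimplices of all dimensions, a sum can take the place of this maximum.

\begin{proposition}
\label{prop:depth}
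Every $v\in\So(\calT,\Omega)$ is realized on $\Ob$ by a ReLU NN of depth $d+3$
and size at most $C_d|\calT|$, where $C_d$ depends only on $d$.
\end{proposition}

The proof is in Appendix~\ref{sec:proofs}. Thus linear size at a depth
independent of the mesh, which \cite{Calegari} gives for compactly supported
functions, is possible with arbitrary boundary values. In contrast to
Theorem~\ref{thm:main}, the constant is exponential in $d$ and the hidden layers
depend on $v$.

\subsection{Conclusions}

The ReLU emulation of hat functions requires no information on the shape of
their patches. It rests on the fact that an affine inequality on a polytope can
be checked at the vertices. As this is done on $\Ob$ only, neither the mesh nor
the function has to be extended beyond the domain.

\appendix
\section{Proof from Section \ref{sec:ext}}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
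Below, $f$, $f'$ and $g$ denote nonempty closed subsimplices of the mesh, of any
dimension from $0$ to $d$.

\textbf{Step 1.} We write $v$ as a sum with one term per subsimplex. For each
$f$ choose an element $T\supset f$ and put
\[
  v_f:=\sum_av(a)\lambda_{T,a},\qquad
  e_f:=e_T+\sum_{a\notin f}\rho(\lambda_{T,a}).
\]
Then $v_f=v$ on $f$, and $e_f\ge0$ has zero set $f$. By induction on $\dim f$,
define the CPwL functions
\[
  r_f:=v_f-\sum_{g\subsetneq f}w_g,\qquad
  w_f:=\rho(r_f-K_fe_f)-\rho(-r_f-K_fe_f).
\]
We claim that $K_f$ can be chosen such that
\begin{enumerate}
\item[(i)] $\sum_{g\subset f}w_g=v$ on $f$;
\item[(ii)] $w_f=0$ on every $f'$ that does not contain $f$.
\end{enumerate}
Property (i) holds for every $K_f$, since $w_f=r_f$ on $f$. On a proper
subsimplex $f'$ of $f$, the induction hypothesis gives
$\sum_{g\subsetneq f}w_g=\sum_{g\subset f'}w_g=v$, so $r_f=0$ there. Now let
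$f'$ be any subsimplex not containing $f$. By regularity, $f\cap f'$ is empty or
a proper subsimplex of $f$. So on $f'$, the function $r_f$ vanishes wherever
$e_f$ does. Cut $f'$ into finitely many convex polytopes on which both are
affine. Lemma~\ref{lem:penalty} gives $|r_f|\le K_fe_f$ on $f'$ for large $K_f$,
and then $w_f=0$ on $f'$. There are finitely many $f'$, so the claim follows.

By (ii) and (i), $\sum_fw_f=\sum_{f\subset T}w_f=v$ on every element $T$.

\textbf{Step 2.} Put all neurons $\rho(\pm\lambda_{T,a})$ in the first layer,
and the two neurons defining $w_f$ in layer $\dim f+2$. Copy every neuron to all
later hidden layers, at one weight per layer. The output layer, which is layer
$d+3$, computes $\sum_fw_f$. The arguments of the two neurons of $w_f$ are linear
combinations of at most $2(d+1)+2^{d+2}$ neurons of the preceding layer. Since
there are fewer than $2^{d+1}|\calT|$ subsimplices, the size is at most
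$C_d|\calT|$.
\end{proof}

\end{document}
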